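# Polynomial Changes of Variables That Turn Gradient Flow into Mirror Flow: A Classification by Plane Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a reparametrized model $w=G(x)$ simulates a mirror flow when the gradients of the components of $G$ commute. The standard polynomial examples, such as $w=x^{\odot k}$, act on each coordinate separately. We determine all polynomial examples with as many parameters as weights. In the plane, the homogeneous ones of degree $k\ge3$ are in bijection with the plane trees on $k$ vertices, and $x^{\odot k}$ corresponds to the path. In any dimension, every example is a product of univariate polynomials and rigid homogeneous blocks. The blocks correspond to the irreducible real hyperplane arrangements whose rank-two parts are orthogonal pairs or come from plane trees. A block in $d\ge2$ variables has degree at least $d+2$, with equality only for the map from the critical points of a polynomial to its critical values. Every block simulates a mirror flow on the orthant, whose Legendre function is a negative multiple of $\|x\|^2$.

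## 1 Introduction

Two parametrizations of one model class can lead training to different minimizers of the same loss. One of the few tools that describe this *implicit bias* exactly is a reduction to mirror descent. Let the weights be $w=G(x)$ with $G:\mathbb R^D\to\mathbb R^d$, and let $x$ follow the gradient flow of $L\circ G$. Then
$$\mathrm dw(t)=-\partial G(x(t))\,\partial G(x(t))^\top\nabla L(w(t))\,\mathrm dt. \tag{1}$$
If the matrix in (1) equals $\nabla^2R(w(t))^{-1}$ for a convex function $R$, this is the mirror flow $\mathrm d\nabla R(w)=-\nabla L(w)\,\mathrm dt$, whose implicit bias in linear regression is known.

Li, Wang, Lee and Arora (2022) showed that, under regularity assumptions, the reduction is available for every *commuting* parametrization, meaning that
$$\nabla^2G_i\,\nabla G_j=\nabla^2G_j\,\nabla G_i\qquad\text{for all }i,j. \tag{2}$$
They also realized every smooth mirror flow in this way, using Nash's embedding theorem, which gives no formula. The parametrizations that come from linear networks are polynomials, of degree equal to the depth. The commuting polynomials used in this literature are all assembled from functions of disjoint groups of orthogonal coordinates. This leads us to ask: *which polynomial maps are commuting?*

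For a single output, (2) says nothing. At the other extreme, a commuting polynomial map in $D$ variables has at most $D$ independent outputs (Lemma 3.2). We answer the question in this extreme case $D=d$. It consists exactly of the polynomial changes of variables that turn gradient flow into a mirror flow near some point.

One might expect only coordinatewise maps. However,
$$G(x,y)=\big(x^3y,\;x^4+6x^2y^2-3y^4\big) \tag{3}$$
is commuting, as both sides of (2) equal $(60x^4y+36x^2y^3,\ 12x^5+36x^3y^2)$. Its Jacobian determinant $-4x^2(x^2-3y^2)^2$ vanishes on three lines, so it is not coordinatewise in any basis. Up to equivalence, (3) and $(x^4,y^4)$ are the only homogeneous quartic examples in the plane. The reason is that there are two trees on four vertices.

Our results are as follows.

- In Section 4 we give a bijection between homogeneous commuting maps of the plane of degree $k\ge3$ and plane trees on $k$ vertices (Theorem 4.3). Their number is therefore finite in each degree and grows exponentially with $k$.
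- In Section 5 we treat all dimensions, without assuming homogeneity. Indecomposable commuting maps in $d\ge2$ variables are automatically homogeneous, and they correspond bijectively to arrangements built from plane trees (Theorem 5.4).
- We prove that coupling $d$ coordinates requires degree $d+2$, and we identify the unique extremal map (Theorem 5.7).
- We compute the mirror flows and their implicit bias (Theorem 5.8 and Corollary 5.9). The indecomposable maps also answer, with polynomials, the question of Li et al. on non-separable commuting parametrizations of open sets.

For $d\ge3$ the classification is a necessary and sufficient condition on rank-two subarrangements, like the axioms of a root system. We do not list all of its solutions, and we do not classify the case $D>d$.

## 2 Related work

**Reparametrization and mirror descent.** Coordinatewise examples were studied by Woodworth et al. (2020), Amid and Warmuth (2020) and Ghai et al. (2022). Li et al. (2022) introduced (2) and described its quadratic solutions. Later work adds explicit regularization and steepest descent (Jacobs et al., 2025, 2026), time changes (Vega et al., 2026), and non-Hessian metrics (Marcotte et al., 2025). I am not aware of a classification of the polynomial solutions of (2) in arbitrary degree, even in two variables.

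**Flat Hessian metrics and $\vee$-systems.** When $D=d$, the metric $\nabla^2R$ is flat. The link between flat Hessian metrics and the WDVV equations, which underlies Lemma 3.3(a), is known; see Totaro (2004). The arrangements we find are special $\vee$-systems (Veselov, 1999), or Dunkl systems (Couwenberg et al., 2005; de Borbon and Panov, 2022). De Borbon, Panov and Veselov (2026) prove that real $\vee$-systems are simplicial and describe the state of their classification.

The closest work is that of Feigin and Veselov (2014). They start from a $\vee$-system and study polynomial solutions of our equation (7), with a varying coupling constant. The integrals in Example 5.6 are classical solutions of that equation; see also Bandlow and Musiker (2008) and Feigin et al. (2023). Here no arrangement is assumed. We show that (2) forces one, that it is real, and which ones occur. The idea of testing trivial monodromy in codimension two is borrowed from the theory of locus configurations (Chalykh et al., 1999).

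**Real rational functions.** Eremenko and Gabrielov (2002) encoded rational functions with real critical points by chord diagrams, and Eremenko et al. (2006) allowed multiple critical points. We use these diagrams and their reality theorem. We also follow their strategy of constructing as many real solutions as the degree of a Grassmannian permits. The derivative computed in Appendix B is that of a Stieltjes master function, as in Scherbak and Varchenko (2003). The new step is to maximize the resultant over the positions of the critical points, which produces (2).

## 3 Preliminaries and notations

We write $\partial_v$ for the directional derivative, and we extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. A *form* is a homogeneous polynomial. Factorizations are understood up to a nonzero constant.

### 3.1 Square commuting parametrizations

**Definition 3.1.** A *square commuting parametrization* is a polynomial map $G:\mathbb R^d\to\mathbb R^d$ that satisfies (2) and whose components are linearly independent modulo constants. It is *equivalent* to every map $x\mapsto AG(Ox+b)+c$ with $A$ invertible and $O$ orthogonal. It is *decomposable* if it is equivalent to a product $(x',x'')\mapsto(G'(x'),G''(x''))$ of two such maps.

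We write $V$ for the span of the components modulo constants, $J=\partial G^\top$, and $\Delta=\det J$. The next lemma shows that $\Delta\not\equiv0$.

**Lemma 3.2.** *If a polynomial map $G:\mathbb R^D\to\mathbb R^d$ satisfies (2) and its components are linearly independent modulo constants, then $\partial G$ has rank $d$ on a dense open set.*

Definition 3.1 captures exactly the polynomial changes of variables that yield mirror flows. Indeed, if $J^\top J=(\nabla^2R)^{-1}\circ G$ on an open set, then $\mu=\nabla R\circ G$ has Jacobian $J^{-1}$. The $\nabla G_i$ are then the coordinate vector fields of the chart $\mu$, so they commute there, and hence everywhere. Conversely, where $\Delta\ne0$, commuting gradients are the coordinate fields of a local chart $\mu$. The matrix $\partial\mu/\partial w=(J^\top J)^{-1}$ is symmetric and positive definite, so locally $\mu=\nabla R(w)$ with $R$ convex.

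The *structure tensor* of $G$ is the rational function $C_v=(\partial_vJ)J^{-1}$, which we also view as the trilinear form $\langle C_uv,z\rangle$. It determines $V$, because the gradients of the elements of $V$ are exactly the solutions of $\partial_vX=C_vX$.

**Lemma 3.3.** *Let $G$ be a square commuting parametrization.*

*(a) The tensor $C$ and its derivative are totally symmetric, $C_uC_v=C_vC_u$, and $\operatorname{tr}C_v=\partial_v\Delta/\Delta$.*

*(b) For $f\in V$ we have $\nabla^2f=C_{\nabla f}$ and $\langle\nabla f,\nabla\Delta\rangle=(\operatorname{tr}\nabla^2f)\,\Delta$.*

*(c) Suppose that every component of $G$ is a form. Then there is an orthogonal decomposition $\mathbb R^d=\bigoplus_jE_j$ such that the components of degree $j$ depend only on $E_j$ and form a square commuting parametrization of $E_j$. Moreover, $C_x(x)=(j-1)I$ on $E_j$.*

*(d) Suppose that $d\ge2$ and that $G$ is homogeneous of degree $k\ge3$. Then no form $f\in V$ has a positive local maximum on the unit sphere at a point where $\Delta\neq0$.*

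### 3.2 Pencils and plane trees

Fix $k\ge3$. We identify a complex binary form of degree $k$ with its values $f(\theta)$ at $(\cos\theta,\sin\theta)$. Thus $f$ is a combination of the functions $e^{ia\theta}$ with $a=-k,-k+2,\dots,k$. A *pencil* is a two-dimensional space of such forms, and it is *real* if it has a real basis.

The Wronskian $W=W(f,g)=fg'-f'g$ of a basis is a nonzero form of degree $2k-2$. It equals $1/k$ times the Jacobian determinant. Let $W_\pm$ be its coefficients at $e^{\pm i(2k-2)\theta}$.

The pencils form a Grassmannian of dimension $2k-2$, whose Plücker degree is the Catalan number $c_k=\frac1k\binom{2k-2}{k-1}$ (see Goldberg, 1991). A *plane tree* is a tree drawn in the plane, up to orientation-preserving homeomorphism. The number $c_k$ also counts plane trees on $k$ vertices with a marked oriented edge. Automorphisms act freely on oriented edges, so
$$\sum_T\frac{2k-2}{|\operatorname{Aut}T|}=c_k, \tag{4}$$
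where $T$ runs over the plane trees on $k$ vertices.

If $f$ and $g$ are coprime, then $\phi=g/f$ is a rational function of degree $k$ in $\zeta=e^{2i\theta}$. Its critical points are the zeros of the form $W$, and real directions correspond to $|\zeta|=1$. In this language, the theorem that a rational function with only real critical points is real up to a Möbius transformation reads as follows.

**Theorem 3.4** (Eremenko and Gabrielov, 2002). *A pencil with a coprime basis whose Wronskian is a product of real linear forms is real.*

Let $\mathcal P_k$ be the set of these pencils. For $V\in\mathcal P_k$ we form $\phi$ from a real basis. The set $\phi^{-1}(\mathbb R\cup\{\infty\})$ does not depend on this choice.

**Lemma 3.5.** *For $V\in\mathcal P_k$, the set $\phi^{-1}(\mathbb R\cup\{\infty\})$ meets the open unit disc in $k-1$ disjoint arcs, called chords. They cut the disc into $k$ regions, whose adjacency graph is a plane tree $T(V)$. Moreover:*

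*(a) $T(V)$ is locally constant on $\mathcal P_k$.*

*(b) If $T(V)$ has $n$ leaves, then $W$ has at least $n$ distinct linear factors. If it has exactly $n$, their multiplicities, in cyclic order, are the distances between consecutive leaves.*

*(c) Every plane tree on $k$ vertices arises from a pencil with equality in (b).*

The lemmas of this section are proved in Appendix A.

## 4 Homogeneous commuting parametrizations of the plane are plane trees

In the orthonormal polar frame at $r=1$, the function $r^kf(\theta)$ has gradient and Hessian
$$\begin{pmatrix}kf\\ f'\end{pmatrix},\qquad\begin{pmatrix}k(k-1)f&(k-1)f'\\(k-1)f'&f''+kf\end{pmatrix}.$$
For two forms of degree $k$, the radial component of (2) holds identically, and the angular component is
$$W(f',g')+k(k-2)\,W(f,g)=0. \tag{5}$$
This equation is linear in the Plücker coordinates $f\wedge g$, which gives an upper bound on the number of solutions.

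**Lemma 4.1.** *A pencil satisfying (5) has $(W_+,W_-)\ne(0,0)$. The set $\Sigma$ of complex pencils that satisfy (5) and $W_+=W_-$ has at most $c_k$ elements.*

*Proof.* Choose a basis with distinct top frequencies $a>b$. The coefficient of $e^{i(a+b)\theta}$ in (5) gives $ab=k(k-2)$. Either $(a,b)=(k,k-2)$, and then $W_+\ne0$, or $(a,b)=(2-k,-k)$, and then $W_-\ne0$.

Hence $\Sigma$ is a linear section of the Grassmannian that misses the hyperplane $W_+=0$. A projective variety that misses a hyperplane is finite, and Bézout's inequality gives $|\Sigma|\le c_k$. ∎

The matching lower bound comes from a variational principle. Among the pencils with a given tree, we look for the one that is farthest from having a common factor.

**Lemma 4.2.** *Let $T$ be a plane tree with $k$ vertices and $n$ leaves. On the set of $V\in\mathcal P_k$ with $T(V)=T$ whose Wronskian has $n$ distinct factors, the normalized resultant*
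$$\Phi(V)=|\operatorname{Res}(f,g)|\,/\,|W_+|^k$$
*attains its maximum. Every maximizer satisfies (5).*

The proof is in Appendix B.

**Theorem 4.3.** *Let $k\ge3$. The components of any square commuting parametrization of $\mathbb R^2$ that is homogeneous of degree $k$ span a pencil $V\in\mathcal P_k$. The map $G\mapsto T(V)$ is a bijection from such parametrizations, up to rotations of the input and invertible linear maps of the output, onto the plane trees on $k$ vertices.*

*For the parametrization $G_T$ attached to a tree with $n$ leaves, $\Delta$ vanishes on exactly $n$ real lines. Their multiplicities, in cyclic order, are the distances between consecutive leaves.*

*Proof.* A real solution of (5) has $W_-=\overline{W_+}\neq0$. Rotation by an angle $\varphi\in\mathbb R/\pi\mathbb Z$ multiplies $W_+/W_-$ by $e^{i(4k-4)\varphi}$. Hence exactly $2k-2$ rotations move the solution into $\Sigma$.

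For each $T$, let $V_T$ be a maximizer from Lemma 4.2. A rotation that fixes $V_T$ preserves its chords and so induces an automorphism of $T$. A nontrivial rotation moves every endpoint of every chord, so this automorphism is nontrivial. The rotations of $V_T$ therefore give at least $(2k-2)/|\operatorname{Aut}T|$ elements of $\Sigma$, and different trees give different elements.

By (4) and Lemma 4.1, these elements exhaust $\Sigma$. So every real solution of (5) is a rotation of exactly one $V_T$. The last claim is Lemma 3.5(b). ∎

For $k=3,\dots,10$ there are $1,2,3,6,14,34,95,280$ such parametrizations. The first cases are:

| $k$ | Multiplicities of the lines of $\Delta$, in cyclic order |
|---|---|
| 3 | (2,2) |
| 4 | (3,3), (2,2,2) |
| 5 | (4,4), (2,3,3), (2,2,2,2) |
| 6 | (5,5), (2,4,4), (3,3,4), (2,2,3,3), (2,3,2,3), (2,2,2,2,2) |

**Example 4.4 (Paths and stars).** The map $(x^k,y^k)$ has two lines, so its tree is the path.

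For $q\ge2$ and $z=x+iy$, let $f$ and $g$ be the real and imaginary parts of
$$\frac{z^{q+1}}{q+1}-\frac{z\bar z^{\,q}}{q-1}.$$
Then $f'+ig'=2ie^{i\theta}\cos q\theta$. This gives $W(f',g')=4\cos^2q\theta$ and $W(f,g)=-4\cos^2(q\theta)/(q^2-1)$, so (5) holds with $k=q+1$. There are $q$ equally spaced double lines, and the tree is the star. The case $q=3$ is (3).

## 5 In every dimension, commuting parametrizations are built from plane trees

### 5.1 Main classification result

An *arrangement* in $\mathbb R^d$ is a finite set $\mathcal A$ of pairwise non-parallel unit vectors, taken up to sign, with positive integer weights $m_\alpha$. It is *irreducible* if it spans $\mathbb R^d$ and is not the union of two nonempty, mutually orthogonal parts. Put $\Delta_{\mathcal A}=\prod_\alpha\langle\alpha,x\rangle^{m_\alpha}$.

**Definition 5.1 (Tree arrangement).** We call $\mathcal A$ a *tree arrangement* if every plane $E$ spanned by two of its vectors satisfies one of the following conditions:

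- $\mathcal A\cap E$ consists of two orthogonal vectors;
- $\Delta_{\mathcal A\cap E}$ is the Jacobian determinant of some $G_T$, after an isometric identification of $E$ with $\mathbb R^2$.

The classification rests on two lemmas, both proved in Appendix C. The first extracts hyperplanes from a commuting map, and the second goes in the opposite direction.

**Lemma 5.2.** *For every square commuting parametrization, $\Delta=\prod_H\ell_H^{m_H}$, where the $H=\{\ell_H=0\}$ are distinct hyperplanes, $\ell_H=\langle\alpha_H,x\rangle-b_H$, the $\alpha_H$ are real unit vectors, and $b_H\in\mathbb C$. Moreover,*
$$C_v(x)=\sum_Hm_H\frac{\langle\alpha_H,v\rangle}{\ell_H(x)}\,\alpha_H\alpha_H^\top. \tag{6}$$

**Lemma 5.3.** *Let $\mathcal A$ be an irreducible tree arrangement in $\mathbb R^d$, with $d\ge2$. Then all local solutions of*
$$\nabla^2f=\sum_{\alpha\in\mathcal A}m_\alpha\frac{\partial_\alpha f}{\langle\alpha,x\rangle}\,\alpha\alpha^\top \tag{7}$$
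*are polynomials. A basis of the solutions modulo constants is a square commuting parametrization $G_{\mathcal A}$ with Jacobian determinant $\Delta_{\mathcal A}$.*

**Theorem 5.4.** *Every square commuting parametrization is equivalent to a product of univariate polynomials and maps $G_{\mathcal A}$. For $d\ge2$, the correspondence $\mathcal A\mapsto G_{\mathcal A}$ is a bijection from irreducible tree arrangements in $\mathbb R^d$, up to isometry, onto indecomposable square commuting parametrizations of $\mathbb R^d$, up to equivalence. The map $G_{\mathcal A}$ is homogeneous, and its degree $k$ satisfies*
$$\sum_{\alpha\in\mathcal A}m_\alpha\,\alpha\alpha^\top=(k-1)I. \tag{8}$$

*Proof.* *Splitting.* Apply Lemma 5.2, and group the normals into classes connected by non-orthogonality. The spans of the classes are mutually orthogonal. Complete them by lines to an orthogonal decomposition of $\mathbb R^d$.

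By (6), the projection of a solution of $\partial_vX=C_vX$ to a summand is again a solution, and it depends only on that summand. So $G$ is equivalent to a product over the summands. Conversely, the normals of a product are not irreducible. It remains to treat $d\ge2$ with irreducible normals.

*The hyperplanes have a common real point.* Fix $H_0$, with data $\alpha_0,\ell_0,m_0$. Let $F=H_0\cap H'$ be an intersection of complex codimension two. For generic $q\in F$, the limit $C^F(x)=\lim_{\epsilon\to0}\epsilon\,C(q+\epsilon x)$ retains the terms of (6) with $H\supset F$.

The matrices $C^F_v(x)$ commute with each other. In particular, the constant matrix $C^F_x(x)=\sum_{H\supset F}m_H\alpha_H\alpha_H^\top$ commutes with all of them, and hence with the residue $\alpha_0\alpha_0^\top$. Thus $\alpha_0$ is an eigenvector of this matrix.

It follows that the affine function $\sum_{H\supset F,\,H\ne H_0}m_H\langle\alpha_H,\alpha_0\rangle\ell_H$ has gradient parallel to $\alpha_0$. It vanishes on $F$, so it is a multiple of $\ell_0$. Summing over $F$ gives
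$$\sum_{H\nparallel H_0}m_H\langle\alpha_H,\alpha_0\rangle\,\ell_H=\sigma\ell_0,\qquad\sigma=\sum_{H\nparallel H_0}m_H\langle\alpha_H,\alpha_0\rangle^2. \tag{9}$$
Here $\sigma>0$ by irreducibility. Equation (9) recovers $\ell_0$ from $\alpha_0$, so no two hyperplanes are parallel. Since $\Delta$ is real, each hyperplane then equals its conjugate.

Adding $m_0\ell_0$ to (9) shows that $\ell_0$ is a multiple of $\partial_{\alpha_0}\sum_Hm_H\ell_H^2$. So all the $\ell_H$ vanish at the minimizer of this sum of squares. We move that point to the origin and obtain an arrangement $\mathcal A$.

*Homogeneity.* By (9), every $\alpha\in\mathcal A$ is an eigenvector of $\sum_\beta m_\beta\beta\beta^\top=C_x(x)$. Non-orthogonal eigenvectors share their eigenvalue, so this matrix is $\kappa I$ for some $\kappa$. Thus $\partial_x\nabla f=\kappa\nabla f$ for $f\in V$, and $G-G(0)$ is homogeneous of degree $k=\kappa+1$.

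*The tree condition.* Let $E$ be spanned by two vectors of $\mathcal A$, and let $p\in E^\perp$ be generic. By Lemma C.1, the lowest-order Taylor forms of $V$ at $p$ give a square commuting parametrization with determinant $\Delta_{\mathcal A\cap E}$. It splits off a factor defined on $E$.

Unless $\mathcal A\cap E$ is an orthogonal pair, this factor is indecomposable, and hence homogeneous. Its degree is at least $3$, because commuting quadratic forms are simultaneously diagonalizable. By Theorem 4.3 it is some $G_T$.

Finally, $\mathcal A$ determines $C$, and hence $V$. Every irreducible tree arrangement occurs by Lemma 5.3. ∎

**Corollary 5.5 (Rigidity).** *For $d\ge2$, there are only finitely many equivalence classes of indecomposable square commuting parametrizations of $\mathbb R^d$ of a given degree.*

*Proof.* By (8), $\sum m_\alpha=d(k-1)$, and every tree that occurs in $\mathcal A$ has at most $k$ vertices. By Theorem 4.3, the angles between the vectors of $\mathcal A$ lie in a finite set. So there are finitely many weighted Gram matrices. ∎

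### 5.2 Coupling $d$ coordinates takes degree $d+2$

By Example 4.4, the mirrors of any finite reflection group form a tree arrangement when all weights equal $2$. For the symmetric group there is an explicit formula.

**Example 5.6 (Critical values).** On the subspace $x_0+\dots+x_d=0$ of $\mathbb R^{d+1}$, put
$$G_a(x)=\int_{x_0}^{x_a}\pi(t)\,\mathrm dt,\qquad\pi(t)=\prod_{j=0}^d(t-x_j),\qquad a=1,\dots,d.$$
These are differences of the critical values of a polynomial with critical points $x_0,\dots,x_d$. They have degree $d+2$.

On $\mathbb R^{d+1}$ we have $\partial_iG_a=-\int_{x_0}^{x_a}\pi(t)/(t-x_i)\,\mathrm dt$. Partial fractions then give
$$\partial_i\partial_jG_a=-\frac{\partial_iG_a-\partial_jG_a}{x_i-x_j}\qquad(i\ne j).$$
Together with invariance under translation by $(1,\dots,1)$, this is (7) for the vectors $(e_i-e_j)/\sqrt2$ with weights $2$. The linear relations among the differences of critical values form a proper subrepresentation of the irreducible standard representation of $S_{d+1}$. So there are none, and $G=G_{\mathcal A}$.

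**Theorem 5.7.** *An indecomposable square commuting parametrization of $\mathbb R^d$, with $d\ge2$, has degree at least $d+2$. Equality holds if and only if it is equivalent to Example 5.6.*

*Proof.* Call a subspace $E$ of dimension at least $2$ irreducible if $\mathcal A\cap E$ is irreducible in $E$. Then $\mathcal A\cap E$ is a tree arrangement, and it satisfies (8) on $E$ with an integer $k_E$. If $E$ is a plane, $k_E$ is the number of vertices of a tree that is not a path, so $k_E\ge4$.

If $E\ne\mathbb R^d$, there are non-orthogonal vectors $\alpha\in\mathcal A\cap E$ and $\beta\in\mathcal A\setminus E$. The subspace $E'=E+\mathbb R\beta$ is irreducible. Evaluating (8) as a quadratic form at $\alpha$ gives $k_{E'}>k_E$. Starting from any irreducible plane $E$, we obtain $k\ge k_E+d-2\ge d+2$.

In the case of equality, every irreducible plane carries the star on four vertices, that is, three double lines at $60^\circ$. Then $\pm\mathcal A$ is an irreducible simply laced root system with $\sum m_\alpha=d(d+1)$ roots. Among the types $A$, $D$ and $E$, only $A_d$ has this number of roots. ∎

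### 5.3 The mirror flows and their implicit bias

**Theorem 5.8.** *Let $G$ be a square commuting parametrization that is homogeneous of degree $k\ge3$, and let $\Omega$ be a connected component of $\{x\in\mathbb R^d:\Delta(x)\ne0\}$. Then $\Omega$ is an open simplicial cone. After an invertible linear map of the output, $G$ is a homeomorphism from $\overline\Omega$ onto $\mathbb R^d_{\ge0}$. The formula*
$$R(G(x))=-\frac{\|x\|^2}{2(k-2)},\qquad x\in\overline\Omega, \tag{10}$$
*defines a Legendre function with domain $\mathbb R_{\geq0}^d$. For every initialization in $\Omega$ and every time-dependent loss $L_t$, the gradient flow of $L_t\circ G$ stays in $\Omega$ while it exists, and $\mathrm d\nabla R(w)=-\nabla L_t(w)\,\mathrm dt$.*

For $G=x^{\odot k}$, formula (10) is a multiple of the familiar potential $-\sum_iw_i^{2/k}$. Write $D_R(u,w)=R(u)-R(w)-\langle\nabla R(w),u-w\rangle$ for the Bregman divergence.

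**Corollary 5.9.** *In the setting of Theorem 5.8, let $L(w)=\frac12\|Zw-Y\|^2$, and suppose that $Zw=Y$ has a nonnegative solution. Then $x(t)$ converges, and $\lim w(t)$ minimizes $D_R(\cdot,w(0))$ over all nonnegative solutions.*

Both proofs are in Appendix C.

Li et al. (2022, Section 5.1) ask whether a smooth, regular, commuting parametrization of an open set can fail to be separable in their generalized sense. Every $G_{\mathcal A}$, restricted to $\Omega$, is such an example. To see this, note that for $D=d$ separability and regularity make $\Delta$ locally a product of univariate functions of $d$ linear coordinates. The mixed second derivatives of $\log|\Delta_{\mathcal A}|$ in those coordinates then vanish, which forces $|\mathcal A|\le d$. By (8), $\mathcal A$ would be an orthogonal basis, contradicting irreducibility.

**Open Question.** Does Theorem 5.7 survive overparametrization? Precisely, suppose that $d\ge2$ independent commuting forms of degree $k<d+2$ are given on $\mathbb R^D$. Must there be a nontrivial orthogonal splitting $x=(x',x'')$ in which each of them is a function of $x'$ plus a function of $x''$?

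## 6 Conclusion

Polynomial changes of variables that turn gradient flow into mirror flow need not be coordinatewise. Apart from univariate factors, however, they have no continuous parameters. They are indexed by plane trees in two variables, and by arrangements built from plane trees in general. A map of degree $k\ge3$ couples at most $k-2$ coordinates at a time. An explicit list of the tree arrangements of rank at least three, and the case $D>d$, are not obtained here.

## Appendix A. Omitted proofs in Section 3

*Proof of Lemma 3.2.* Write $G_a=\langle a,G\rangle$. On a ball where $\partial G$ has its maximal rank, the spaces $N(x)=\{a:\nabla G_a(x)=0\}$ form a smooth bundle. Let $a(x)$ be a section, and put $b=\partial_va$. Differentiating gives $\nabla^2G_a\,v+\nabla G_b=0$, where $a$ and $b$ are frozen at $x$. By (2),
$$\|\nabla G_b\|^2=-\langle v,\nabla^2G_a\nabla G_b\rangle=-\langle v,\nabla^2G_b\nabla G_a\rangle=0.$$
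So the sections of $N$ are closed under differentiation, and $N$ is constant. By linear independence, $N=0$. ∎

*Proof of Lemma 3.3.* (a, b) By definition, $C_v\nabla f=\nabla^2f\,v$ for $f\in V$, and the gradients span $\mathbb R^d$ where $\Delta\neq0$. The symmetry of Hessians makes $\langle C_uv,z\rangle$ symmetric in $u,z$, and (2) makes it symmetric in $u,v$. In particular, $\nabla^2f=C_{\nabla f}$.

The identity $\partial_u\partial_vJ=\partial_v\partial_uJ$ reads
$$\partial_uC_v-\partial_vC_u=C_uC_v-C_vC_u.$$
The left side is a symmetric matrix and the right side is antisymmetric, so both vanish. The trace formula is Jacobi's formula, and taking $v=\nabla f$ in it completes (b).

(c) Here $C$ is homogeneous of degree $-1$. The matrix $A=C_x(x)$ therefore satisfies $\partial_vA=C_v+(\partial_xC)_v=0$. For a component $f$ of degree $j$, Euler's identity gives $A\nabla f=(j-1)\nabla f$. Let $E_j$ be the eigenspace of the constant symmetric matrix $A$ for the eigenvalue $j-1$. The gradients form a basis at a generic point, so exactly $\dim E_j$ components have degree $j$.

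(d) At a critical point $p$ of $f$ on the sphere, $\nabla f=kf(p)\,p$. If $\Delta(p)\ne0$, then (b) and (c) give $\nabla^2f(p)=k(k-1)f(p)I$. The second derivative along any great circle through $p$ is then $k(k-2)f(p)$, which is positive if $f(p)>0$. ∎

*Proof of Lemma 3.5.* All critical values of $\phi$ lie in $\mathbb R\cup\{\infty\}$. So the preimage of the two open half-planes consists of $2k$ regions, each mapped conformally. Each inverse branch is algebraic, so it extends continuously to the closed half-plane. The extension is injective because $\phi$ is a left inverse. Thus the regions are Jordan domains. By symmetry in the unit circle, $k$ of them lie in the disc.

The set $\phi^{-1}(\mathbb R\cup\{\infty\})$ is a smooth curve away from the critical points. A critical point of multiplicity $m$ emits $2m+2$ branches, of which $m$ enter the disc. A closed component in the disc, or a chord with equal endpoints, would be the whole boundary of both adjacent regions. These two regions would then fill the sphere, which is impossible. So the disc is cut by $k-1$ disjoint chords, each with distinct endpoints, and the adjacency graph is a plane tree.

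(a) Each region contains exactly one point of $\phi^{-1}(\{\pm i\})$. Draw $T(V)$ in the open disc with these points as vertices, so that each edge crosses one chord, once and transversally. For a nearby pencil, $\phi$ changes little in the $C^1$ sense and these points move little. After a small isotopy, the same drawing has the same properties for the new pencil.

(b) The region of a leaf is bounded by one chord and by the arc of the circle between two consecutive critical points. Different leaves have different arcs, so there are at least $n$ critical points.

Walking around the disc just inside the circle traces the contour walk of the tree, which joins consecutive leaves by shortest paths. If there are exactly $n$ critical points, every arc belongs to a leaf. The chords crossed between two consecutive leaves are then exactly those ending at one critical point.

(c) Give each vertex a copy of the closed upper or lower half of the Riemann sphere, with opposite halves at adjacent vertices. Assign to each edge a proper closed arc of $\mathbb R\cup\{\infty\}$. Do this so that the arcs at each non-leaf vertex tile the oriented boundary of its half, in the cyclic order given by $T$. This is possible by working outward from one edge, since only one arc is prescribed at each new vertex.

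Glue adjacent halves along their common arc. The result is a closed disc whose boundary consists of $n$ free arcs, one for each leaf. Doubling this disc gives a branched covering of the sphere of degree $k$, branched exactly at the $n$ corners.

Pull back the complex structure. The involution of the double is antiholomorphic and has fixed points. In a suitable coordinate it is therefore $\zeta\mapsto1/\bar\zeta$, and our disc is the unit disc. The covering is the required function $\phi$. ∎

## Appendix B. Omitted proofs in Section 4

*Proof of Lemma 4.2.* **Existence of a maximizer.** A change of basis with determinant $\delta$ multiplies the resultant by $\delta^k$ and $W$ by $\delta$, so $\Phi$ is well defined.

Consider the real pencils whose Wronskian is a product of real linear forms, at most $n$ of them distinct. They form a compact set, on which $W_+\ne0$. On this set $\Phi$ is continuous, and it is positive exactly at the pencils in $\mathcal P_k$. By Lemma 3.5, the subset where $\Phi\ge\epsilon$ and $T(V)=T$ is compact, is nonempty for small $\epsilon>0$, and consists of pencils with exactly $n$ factors. So a maximizer $V$ exists. Write its Wronskian as $\prod_{l=1}^n\sin^{m_l}(\theta-\theta_l)$.

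**Moving one zero.** Fix $j$, and let $W_s$ be this product with $\theta_j$ replaced by $\theta_j+s$. Near $(V,0)$, the condition that a complex pencil $V'$ has Wronskian proportional to $W_s$ consists of $2k-2$ holomorphic equations in the $2k-1$ variables $(V',s)$. Its solution set therefore contains an analytic curve through $(V,0)$.

For fixed $s$ the solutions are finite in number, since they form a projective variety that misses the hyperplane $W_+=0$. So $s$ is nonconstant on the curve, and a branch can be parametrized as $(V_\tau,\ s=\tau^q)$ with $q\ge1$.

Whenever $s$ is real and small, $V_\tau$ lies in $\mathcal P_k$ and is real by Theorem 3.4. Its tree is $T$ by Lemma 3.5(a). Hence $\Phi(V_\tau)\le\Phi(V)$ for both signs of $s$.

**The first variation.** Choose a real $f\in V$ with $k$ distinct zeros in $\mathbb C/\pi\mathbb Z$, none of them a zero of $W$. As $V$ has a coprime basis, this excludes only finitely many lines in $V$. Choose a holomorphic basis $f_\tau,g_\tau$ of $V_\tau$, with $f_0$ proportional to $f$, normalized by
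$$f_\tau=\prod_{a=1}^k\sin(\theta-u_a(\tau)),\qquad W(f_\tau,g_\tau)=W_s.$$
For real $s$, the number $|W_+|$ is then constant. Since $W_s(u_a)=-f_\tau'(u_a)g_\tau(u_a)$, we have
$$\operatorname{Res}(f_\tau,g_\tau)=\pm\prod_ag_\tau(u_a)=\pm\frac{\prod_aW_s(u_a)}{\prod_{a\ne b}\sin(u_a-u_b)}.$$

Regard the last expression as a function of $u_1,\dots,u_k$ and $s$. Its logarithmic derivative in $u_a$ is $W_s'/W_s-f_\tau''/f_\tau'$, evaluated at $u_a$. This vanishes along the curve, because $W_s'=f_\tau g_\tau''-f_\tau''g_\tau$. Its logarithmic derivative in $s$ is $m_j\sum_a\cot(\theta_j+s-u_a)$. Therefore, for real $s$,
$$\log\Phi(V_\tau)=\log\Phi(V)+m_j\frac{f'(\theta_j)}{f(\theta_j)}\,s+o(s).$$
Maximality gives $f'(\theta_j)=0$. As $f$ was generic, this holds for all $f\in V$ and all $j$.

**Deriving (5).** Let $f,g$ be a basis of $V$, and put $U=W(f',g')$. Every $h\in V$ satisfies $Wh''-W'h'+Uh=0$. Choosing $h$ with $h(\theta_j)\ne0$ gives
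$$\frac UW=\frac1h\Big(\frac{W'}Wh'-h''\Big).$$
This has no pole at $\theta_j$, because $h'(\theta_j)=0$. So the form $W$ divides the form $U$ of the same degree, and $U$ is a constant multiple of $W$. The top coefficients satisfy $U_+=-k(k-2)W_+$, which gives (5). ∎

## Appendix C. Omitted proofs in Section 5

### C.1 The Jacobian determinant is a product of linear factors

**Lemma C.1 (Leading forms).** *Let $G$ be a square commuting parametrization and $p\in\mathbb R^d$. Choose a basis of $V$, vanishing at $p$, whose lowest-order Taylor forms at $p$ are linearly independent. These forms are a square commuting parametrization $G^p$. Its Jacobian determinant is the lowest-order form of $\Delta$ at $p$.*

*The same holds for top-degree forms, and their structure tensor is $\lim_{t\to\infty}tC(tx)$.*

*Proof.* Such bases exist by Gaussian elimination. The forms are the limits of $\epsilon^{-j_i}G_i(p+\epsilon x)$, or of $t^{-j_i}G_i(tx)$, so they satisfy (2). Their Jacobian determinant is nonzero by Lemma 3.2. The remaining claims follow by passing to the limit. ∎

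*Proof of Lemma 5.2.* The case $d=1$ is immediate, so let $d\ge2$. Let $P$ be an irreducible complex factor of $\Delta$, of multiplicity $m$, and let $S=\{P=0\}\subset\mathbb C^d$. Call $S$ *isotropic* if $\langle\nabla P,\nabla P\rangle$ vanishes on $S$.

**Step 1: a non-isotropic component is a hyperplane.** The trace formula shows that $C$ has a pole along $S$. Near a generic point of $S$, write $C=N/P^q$ with $N$ holomorphic and nonzero on $S$, and put $\nu=\nabla P$.

The derivative of $C$ is symmetric, so $\nu\otimes N$ is symmetric on $S$. This forces $N=c\,\nu^{\otimes3}$ on $S$. The trace of this tensor is $c\langle\nu,\nu\rangle\nu\ne0$. Comparing with $\operatorname{tr}C_v=\partial_v\Delta/\Delta$ gives $q=1$ and $c\langle\nu,\nu\rangle=m$.

The matrix-valued one-form $v\mapsto C_v$ is closed, so its residue $m\,\nu\nu^\top/\langle\nu,\nu\rangle$ is locally constant on $S$. Hence $S$ is a hyperplane, and the polar part of $C$ along $S$ is the corresponding term of (6), with a possibly complex normal.

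If no component is isotropic, the two sides of (6) differ by a polynomial. By Lemma C.1 this polynomial tends to zero along generic rays, so (6) holds.

**Step 2: a criterion for non-isotropy.** Suppose that the lowest-order form of $P$ at a real point $p\in S$, or the top-degree form of $P$, is a product of real linear forms. We claim that $S$ is not isotropic. By Step 1 it is then a hyperplane, and its normal is real.

Call this form $P_0$, and let $r$ be its degree. Put $P_\epsilon(x)=\epsilon^{-r}P(p+\epsilon x)$ in the first case and $P_\epsilon(x)=\epsilon^rP(x/\epsilon)$ in the second. This is a polynomial in $(\epsilon,x)$. Rotate so that $x_1$ divides $P_0$, and write $x=(x_1,x')$.

As $P$ is irreducible, the resultant of $P_\epsilon$ and $\partial_1P_\epsilon$ in $x_1$ equals $\epsilon^M(\delta(x')+O(\epsilon))$ for some $M\geq0$ and some polynomial $\delta\not\equiv0$. Choose a small closed ball in $\mathbb C^{d-1}$ on which $\delta$ does not vanish, and on which the linear factors of $P_0$ other than $x_1$ do not vanish at $x_1=0$.

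For small $\epsilon\ne0$, the roots $x_1=h(x')$ of $P_\epsilon$ near $0$ are simple, and hence holomorphic on this ball. They tend to $0$ uniformly. By Cauchy's estimates, $\nabla h\to0$ at the center. So the normal $(1,-\nabla h)$ is not isotropic for small $\epsilon$.

**Step 3: the homogeneous case.** We show by induction on $d$ that $\Delta$ is a product of real linear forms when $G$ is homogeneous of degree $k$. Once this is known for a given $G$, Step 1 and Lemma 3.3(c) give (8), so the normals span if $k\ge2$.

The claim is clear for $d=1$ or $k=1$. For $k=2$ it follows from simultaneous diagonalization, and for $d=2$ from Theorem 4.3. So let $d,k\ge3$.

Take a real point $p\ne0$, and decompose $G^p$ as in Lemma 3.3(c). Suppose that $f\in V$ is a form and that $f-f(p)$ vanishes to order $j\ge2$ at $p$. Euler's identity gives $f(p)=0$ and
$$\partial_pf(p+y)=kf(p+y)-\langle y,\nabla f(p+y)\rangle=O(\|y\|^j).$$
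So the lowest-order form of $f$ is killed by $\partial_p$. Hence $p\perp E_j$, and $\dim E_j<d$, for every $j\ge2$. The induction hypothesis now gives:

$(\ast)$ *The lowest-order form of $\Delta$ at $p$ is a product of real linear forms. Their common kernel is $E_1=\{\nabla f(p):f\in V\}$.*

By Step 2, every component of $\{\Delta=0\}$ that contains a nonzero real point is a real hyperplane. Some $f\in V$ has a positive maximum on the sphere, so by Lemma 3.3(d) there is at least one such component $H$.

By $(\ast)$, the gradients span $H$ at generic real points of $H$. The restrictions of the elements of $V$ to $H$ therefore commute. By Lemma 3.2, a basis of these restrictions is a square commuting parametrization of $H$.

Let $S$ be any other component, and let $S'$ be an irreducible component of the complex variety $S\cap H$. It has dimension $d-2\ge1$. By Lemma 3.3(b), the local complex flows of the gradients preserve $S$ and $H$, and hence $S'$. So the gradients are tangent to $S'$, and the Jacobian determinant of the restricted parametrization vanishes on $S'$. By induction, $S'$ is the complexification of a real subspace. Thus $S$ contains a nonzero real point, and it is a real hyperplane.

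**Step 4: the general case.** By Lemma C.1, Lemma 3.3(c) and Step 3, the top-degree form of $\Delta$ is a product of real linear forms. The same is then true for every factor $P$, and Steps 2 and 1 finish the proof. ∎

### C.2 Every tree arrangement occurs

*Proof of Lemma 5.3.* Define $C$ by (6), with $\ell_H=\langle\alpha,x\rangle$. For a plane $E$ spanned by two vectors of $\mathcal A$, let $C^E$ be the part of the sum over $\mathcal A\cap E$. Call $E$ a *tree plane* if $\mathcal A\cap E$ is not an orthogonal pair.

For a tree plane, Lemma 5.2 shows that $C^E$ is the structure tensor of the product of some $G_T$ with the identity of $E^\perp$. Hence the matrices $C_v^E$ commute, all solutions of $\partial_vX=C^E_vX$ are polynomial, and $\sum_{\beta\in\mathcal A\cap E}m_\beta\beta\beta^\top$ is a scalar $\kappa_E$ on $E$.

Two distinct vectors lie in exactly one plane. So $[C_u,C_v]=\sum_E[C^E_u,C^E_v]=0$. Also $\partial_uC_v=\partial_vC_u$. The system
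$$\partial_vX=C_vX \tag{11}$$
is therefore integrable on the complex complement of the hyperplanes.

Summing over the planes through $\alpha$ shows that $\alpha$ is an eigenvector of $\sum_\beta m_\beta\beta\beta^\top$. By irreducibility, this matrix is a scalar $\kappa$. So the solutions of (11) are homogeneous of degree $\kappa$. The main task is to show that they have no logarithms along the hyperplanes.

**The logarithmic coefficient.** Fix $\alpha$, and put $m=m_\alpha$ and $H=\alpha^\perp\subset\mathbb C^d$. Write $x=y+s\alpha$, where $y\in H$ lies on no other hyperplane. With $\tau_\beta=\langle\beta,\alpha\rangle/\langle\beta,y\rangle$, we have
$$C_\alpha=\frac{m\,\alpha\alpha^\top}{s}+\sum_{i\ge0}B_is^i,\qquad B_i=(-1)^i\sum_{\beta\ne\alpha}m_\beta\,\tau_\beta^{\,i+1}\beta\beta^\top.$$
By the Frobenius method, every solution has the form
$$X=\sum_{i\ge0}X_i(y)s^i+\log s\sum_{i\ge m}\widetilde X_i(y)s^i.$$
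Here $X_0\in H$, its value at any one point $y$ can be prescribed freely, and
$$X_i=(iI-m\,\alpha\alpha^\top)^{-1}\sum_{l<i}B_{i-1-l}X_l\quad(0<i<m),\qquad\widetilde X_m=\alpha\alpha^\top\sum_{l<m}B_{m-1-l}X_l.$$
The logarithmic part vanishes if $\widetilde X_m=0$.

Write $\widetilde X_m=\langle\omega(y),X_0\rangle\,\alpha$ with $\omega(y)\in H$. By the recursion, $\omega$ is a vector-valued form of degree $m$ in the quantities $\tau_\beta$. In particular, it is rational and homogeneous of degree $-m$ in $y$.

For $v\in H$, the matrix $C_v$ is regular at $s=0$. The coefficients of $s^0$ and of $s^m\log s$ in (11) give $\partial_vX_0=C_v(y)X_0$ and $\partial_v\widetilde X_m=C_v(y)\widetilde X_m$. The first equation shows that $C_v(y)$ preserves $H$, and the two together give
$$\partial_v\omega=\big(\langle C_v\alpha,\alpha\rangle I-C_v\big)\,\omega. \tag{12}$$

**The coefficient vanishes.** We have $\tau_\beta=0$ for $\beta\perp\alpha$. So $\omega$ can have poles only along $E^\perp$, where $E$ is a tree plane containing $\alpha$. Let $e$ be a unit vector in $E\cap H$, and put $t=\langle e,y\rangle$.

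The terms of $\omega$ that involve only vectors $\beta\in E$ add up to the logarithmic coefficient for $C^E$, which is zero. Every other term has a pole of order at most $m-1$ along $t=0$.

Now take $v=e$ in (12). The residue of $C_e$ at $t=0$ is $(\kappa_E-m)\alpha\alpha^\top+\kappa_Eee^\top$. So the residue of the coefficient matrix of (12), acting on $H$, is $(\kappa_E-m)I-\kappa_Eee^\top$. Its eigenvalues lie in $\{-m,\ \kappa_E-m\}$, and $\kappa_E-m>0$.

If $\omega\not\equiv0$, its order along $t=0$ is one of these eigenvalues. The order $-m$ has just been excluded. Hence $\omega$ has no poles at all. Since it has negative degree, $\omega=0$.

**Conclusion.** All solutions of (11) extend holomorphically across the points that lie on just one hyperplane. The remaining points form a set of complex codimension two, whose complement is simply connected. So the solutions are single-valued, and they are entire by Hartogs' theorem. Being homogeneous, they are polynomials.

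Since $C$ is real, the $d$-dimensional solution space has a real basis. Each solution has the symmetric Jacobian matrix $C_X$, so it is the gradient of a polynomial, and (11) becomes (7). Two such polynomials satisfy
$$\nabla^2f\,\nabla g=C_{\nabla f}\nabla g=C_{\nabla g}\nabla f=\nabla^2g\,\nabla f.$$
The trace formula gives $\Delta=\Delta_{\mathcal A}$. ∎

### C.3 The mirror flows

*Proof of Theorem 5.8.* **The cone.** By Theorem 5.4, $\Delta=\Delta_{\mathcal A}$ for a spanning tree arrangement $\mathcal A$. Simpliciality is a case of the theorem of de Borbon, Panov and Veselov (2026), and we include a short argument.

Let $\alpha,\beta$ be the inward normals of two walls of $\Omega$, and let $E$ be their span. The two walls bound one of the sectors cut out by $\mathcal A\cap E$. Suppose that this sector is obtuse, so that $E$ is a tree plane. Then all the lines in $E$ make angles less than $\pi/4$ with some unit vector $u\in E$. So $\langle\gamma,u\rangle^2<\frac12$ for all $\gamma\in\mathcal A\cap E$, which contradicts (8) on $E$.

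Hence $\langle\alpha,\beta\rangle\le0$. Vectors in an open half-space with pairwise nonpositive inner products are linearly independent, so $\Omega$ is simplicial.

**The homeomorphism.** Let $\rho_1,\dots,\rho_d$ be unit generators of $\overline\Omega$. Let $\Omega_I$ be the relatively open face generated by the $\rho_i$ with $i\in I$.

By $(\ast)$, which holds in every dimension by Step 3 and Lemma C.1, the gradients at each point of $\Omega_I$ span exactly $\operatorname{span}\Omega_I$. So $V$ restricts to a square commuting parametrization of this span, whose Jacobian determinant does not vanish on $\Omega_I$. Lemma 3.3(d), applied to every face, gives a maximum principle: if a form $f\in V$ satisfies $f(\rho_i)\le0$ for all $i\in I$, then $f\le0$ on $\overline{\Omega_I}$.

In particular, $f$ is determined by its values at $\rho_1,\dots,\rho_d$. We may therefore choose the basis with $G_i(\rho_j)=\delta_{ij}$. Then $G_i\ge0$ on $\overline\Omega$, and $G_i=0$ on $\Omega_I$ for $i\notin I$.

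The map $(G_i)_{i\in I}$ is a local diffeomorphism on $\Omega_I$, so its image lies in the open orthant $\mathbb R^I_{>0}$. Thus $G$ sends open faces to the corresponding open faces. It vanishes in $\overline\Omega$ only at $0$, so by homogeneity it is proper on $\overline\Omega$.

Each map $\Omega_I\to\mathbb R^I_{>0}$ is then a proper local diffeomorphism into a simply connected space, and hence a diffeomorphism. So $G:\overline\Omega\to\mathbb R^d_{\ge0}$ is a proper continuous bijection, that is, a homeomorphism.

**The potential.** On $\Omega$, the chain rule gives
$$\mu(x):=\nabla R(G(x))=-\frac{J^{-1}x}{k-2}.$$
We have $\partial_vJ^{-1}=-J^{-1}C_v$ and $C_vx=(k-1)v$, so $\partial_v\mu=J^{-1}v$. Hence $\nabla^2R=(J^\top J)^{-1}$ is positive definite.

Along any trajectory $\dot x=Jb(t)$ we obtain $\dot\mu=b(t)$. By Lemma 3.3(b), $\Delta$ satisfies a linear differential equation along this trajectory, so the trajectory stays in $\Omega$. Taking $b=-\nabla L_t(w)$ gives the mirror flow.

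It remains to show that $\|\nabla R\|\to\infty$ at the boundary, for which we follow the argument of Li et al. (2022, Lemma 4.8). Suppose that $x_n\to x^*\in\partial\Omega$ and $\mu(x_n)\to\mu^*$. There is $\delta>0$ such that, for all $n$ and all $\|b\|\le\delta$, the flow of $Jb$ from $x_n$ exists for unit time. This flow shifts $\mu$ by $b$, so $\mu^*\in\mu(\Omega)$. But $\mu$ is a diffeomorphism onto its image, so $x_n\to\mu^{-1}(\mu^*)\in\Omega$, a contradiction. ∎

*Proof of Corollary 5.9.* Let $u\ge0$ solve $Zu=Y$. Along the mirror flow, $\frac{\mathrm d}{\mathrm dt}D_R(u,w(t))=-2L(w(t))$. Since $R$ is homogeneous of degree $2/k$,
$$D_R(u,G(x))=R(u)+\frac{\|x\|^2}{2k}-\langle\mu(x),u\rangle.$$
The function $R$ is convex and nonpositive on the orthant, so $\mu\le0$ coordinatewise. Hence $x(t)$ is bounded. A bounded gradient trajectory of a polynomial converges, by Łojasiewicz's theorem. Since $\int_0^\infty L(w(t))\,\mathrm dt<\infty$, the limit $w_\infty$ satisfies $Zw_\infty=Y$.

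The vector $\nabla R(w(t))-\nabla R(w(0))$ lies in the range of $Z^\top$. So $w(t)$ minimizes $D_R(\cdot,w(0))$ on the polyhedron $\{w\ge0:Zw=Zw(t)\}$. By Hoffman's error bound for linear inequalities, the distance from $u$ to this polyhedron is $O(\|Zw(t)-Y\|)$, which tends to zero. As $R$ is continuous on the closed orthant, we conclude that $D_R(w_\infty,w(0))\le D_R(u,w(0))$. ∎
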